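# Sample Complexity of Tracking Tubes for a Moving Vehicle under Planar Matérn Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy observations of an unknown disturbance a vehicle needs before every plan can be followed within a full-state tube of radius $\mathcal E$. The disturbance depends on the planar position and has Matérn smoothness $\nu>1$. Plans have bounded acceleration, and their speed is bounded above and away from zero. Observations can be placed freely in a neighborhood of the workspace. Guarantees based on the uniform regression error need order $\mathcal E^{-2-2/\nu}$ observations. We show that the true exponent is smaller. For a Gaussian Process (GP) sample it is $2+6/(4\nu+1)$, and sampling at the point of largest variance is optimal up to a constant. Over a ball of the reproducing kernel Hilbert space (RKHS) it is $2+6/(4\nu+2)$ for passive sampling and, up to logarithmic factors, $2+6/(4\nu+4)$ for adaptive sampling. On this class, every rule driven by the variance alone is therefore polynomially suboptimal. The upper bounds assume robust tracking controllers, such as those obtained from contraction metrics. The lower bounds assume an unactuated position coordinate with Lipschitz drift, and they hold even for controllers that know the disturbance.

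## 1 Introduction

A common way to plan safely with a learned model is to bound the model error, convert this bound into a tube around the nominal trajectory, and keep the tube away from obstacles. Sun, Khojasteh, Shekhar and Fan (2021) do this with GP regression and a Control Contraction Metric (CCM). Their tube radius $\mathcal E$ is proportional to the uniform regression error. For a differentiable planar disturbance, their bound asks for $\widetilde O(\mathcal E^{-4})$ observations. They explore toward the point of largest posterior variance, and they ask whether some other strategy is provably better.

Consider a ground vehicle whose terrain map has resolution $h$. A pointwise error of size $h^\nu$ matters in full only if the vehicle stays at that point. Along one fixed path the errors partly cancel, leaving about $h^{\nu+1/2}$. A tube that is valid for all plans must also cover plans that swerve to collect errors of one sign. With bounded acceleration, a swerve of width $h$ takes a distance $\sqrt h$. A plan can thus make about $h^{-1/2}$ choices, and the error becomes $h^{\nu+1/4}$. This paper makes that picture precise.

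The setting is that of the abstract and is formalized in Sec. 2. Write
$$q_j=2+\frac{6}{4\nu+j}.$$
When both an unactuated position coordinate and robust controllers are present (Assumptions 2 and 3), we obtain the following numbers of observations. The first row is the benchmark.

| Setting | Observations | Exponent for $\nu=3/2$ |
|---|---|---|
| Uniform regression error $\mathcal E$ | $\widetilde\Theta(\mathcal E^{-2-2/\nu})$ | $10/3$ |
| Tube, GP sample, passive or adaptive | $\Theta(\mathcal E^{-q_1})$ | $20/7$ |
| Tube, RKHS ball, passive | $\Theta(\mathcal E^{-q_2})$ | $11/4$ |
| Tube, RKHS ball, adaptive | $\widetilde\Theta(\mathcal E^{-q_4})$ | $13/5$ |

There are three contributions. First, the GP posterior mean with a robust controller tracks admissible plans polynomially better than the uniform error suggests. Second, matching lower bounds hold for all estimators, planners and controllers. Third, an adaptive algorithm attains the exponent $q_4$. Together these answer the question of Sun et al. for the number of freely placed observations needed for a tube. Maximum-variance sampling cannot be improved in order under their GP model, but it can be improved polynomially under the RKHS model. We do not model travel or safety during data collection.

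**Related work.** Uniform error bounds underlie the safety guarantees of Berkenkamp et al. (2017) and Koller et al. (2018), who use the RKHS model. Lederer et al. (2023) bound the tracking error through the size of the pointwise GP error along the reference. For Matérn RKHS balls, the analysis of maximum-variance sampling by Vakili et al. (2021) and the lower bound of Scarlett et al. (2017) give the benchmark exponent $2+2/\nu$. Both are stated for optimization.

The gain from integrating along a single curve is known (Koltchinskii et al., 2007). Chang et al. (2026) accelerate the estimation of one integral curve by sampling near it. Here the curves form an infinite-dimensional family that fills the workspace, so their entropy changes the exponent and no region can be ignored. Heinrich (2023) proves polynomial gains from adaption for noise-free parametric integration on $W^r_p$ with $p>2$.

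Our algorithm borrows three ideas: the anisotropic strips of Arias-Castro et al. (2006), the search for long edges from a few cross-sections of Horev et al. (2015), and a randomized form of Levin's work-investment strategy (see Goldreich, 2017).

## 2 Problem setup and notations

The workspace is $W=[0,1]^2$, and $W^+=[-1,2]^2$. The state is $\mathbf x\in\mathcal X\subseteq\mathbb R^n$, and its first two coordinates are the position $p$. The dynamics are
$$\dot{\mathbf x}=f(\mathbf x)+B(\mathbf x)\mathbf u+d(p),\tag{1}$$
where $f$ and $B$ are known and $d:\mathbb R^2\to\mathbb R^n$ is unknown.

Let $\mathcal K$ be a Matérn kernel of smoothness $\nu>1$, and put $\alpha=\nu+1$. Its RKHS $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb R^2)$ with an equivalent norm. Fix $0<\beta<\min\{1,\nu-1\}$, and write $\|\cdot\|_{1,\beta}$ for the Hölder norm of $C^{1,\beta}(W^+)$. This norm is bounded on the unit ball of $\mathcal H$ and has finite mean under the GP.

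**Assumption 1.** One of the following holds.

- *GP model:* the coordinates $d^{(i)}$ are independent zero-mean GPs with kernel $\mathcal K$. Probabilities include the draw of $d$.
- *RKHS model:* $\|d^{(i)}\|_{\mathcal H}\le1$ for all $i$. Guarantees must hold for every such $d$.

A learner chooses $X_1,\dots,X_N\in W^+$ and sees $d(X_i)$ plus independent $\mathcal N(0,s^2I)$ noise, where $s>0$. It is *adaptive* if it may use earlier observations. It is *passive* if its locations are independent of $d$ and of the noise. The *maximum-variance rule* takes each $X_i$ to maximize the current posterior variance over $W^+$. This rule is passive, because the variance depends only on the locations.

Fix $0<v_0<v_1$ and $A>0$. A path $\gamma:[0,T]\to W$ with Lipschitz derivative is *admissible* if
$$v_0\le|\dot\gamma|\le v_1,\qquad|\ddot\gamma|\le A.$$
The duration $T$ is arbitrary.

After sampling, the learner assigns to every smooth admissible $\gamma$ a continuous reference $\mathbf x^*_\gamma:[0,T]\to\mathcal X$ with position $\gamma$. It *achieves radius $\mathcal E$* if each of these references is within $\mathcal E$, at all times, of some trajectory of (1) in $\mathcal X$. Our lower bounds apply to this weak requirement. Our upper bounds produce the trajectory by feedback.

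We fix a failure probability $\delta\in(0,1/4]$. Constants $c,C>0$ may depend on $\delta$ and on the fixed problem data, but not on $N$, $\mathcal E$ or $T$.

**Overview of the method.** We replace the uniform norm of the error $e=d-\hat d$ by the *path norm*
$$\|e\|_\Gamma=\sup\Big\{\Big|\int_0^Te(\gamma(t))\,dt\Big|:\ \gamma\text{ admissible},\ T\le1\Big\}.$$
Sec. 3 bounds this norm for GP regression. Sec. 4 converts it into a tube and gives the lower bounds. Sec. 5 presents the adaptive algorithm.

## 3 Gaussian process regression and sample complexity

For $\lambda>0$, let $\hat d_\lambda$ be the coordinatewise GP posterior mean computed with noise variance $\lambda$.

**Theorem 1.** Let the locations be chosen by the maximum-variance rule, or independently from a density bounded below on $W^+$. For large $N$, each of the following holds with probability at least $1-\delta$.

(a) In the GP model, with $\lambda=s^2$, we have $\|d-\hat d_\lambda\|_\Gamma\le CN^{-1/q_1}$.

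(b) In the RKHS model, with $\lambda=N^{1/(4\nu+5)}$, we have $\|d-\hat d_\lambda\|_\Gamma\le CN^{-1/q_2}$.

On the same events, $\|d\|_{1,\beta}+\|\hat d_\lambda\|_{1,\beta}\le C$.

*Proof (sketch).* The full proof is in Appendix B. At resolution $h$, the posterior standard deviation of one path integral is $O(h^{\nu+1/2})$. Admissible paths have entropy $O(h^{-1/2})$ at this resolution, so chaining costs a factor $h^{-1/4}$. In (b) only the noise pays this factor, which is why extra regularization helps. ∎

**Remark 1.** The uniform error cannot decay this fast in the GP model. For any design, some square in $W$ of side $h=N^{-1/(2\alpha)}$ contains at most $CNh^2$ locations. Testing (7) below with a bump on this square shows that the posterior standard deviation at its center is at least $ch^\nu$.

## 4 Tracking controller and tracking error

Given a model $\hat d$ and a feedback $\mathbf u(t,\mathbf x)$, put
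$$F(t,\mathbf x)=f(\mathbf x)+B(\mathbf x)\mathbf u(t,\mathbf x)+\hat d(p).$$
Let $\mathbf x^*$ solve $\dot{\mathbf x}^*=F(t,\mathbf x^*)$, and suppose that its unit tube lies in $\mathcal X$. We call the feedback *$(G,\Lambda)$-robust* if two conditions hold in this tube. First, $F(t,\cdot)$ is $\Lambda$-Lipschitz. Second, every solution of $\dot{\mathbf z}=F(t,\mathbf z)+\mathbf w(t)$ with $\mathbf z(0)=\mathbf x^*(0)$ satisfies
$$|\mathbf z(t)-\mathbf x^*(t)|\le G\sup_{[0,t]}|\mathbf w|\tag{2}$$
for as long as it stays in the tube.

A CCM with rate $\lambda_0$ and eigenvalues in $[\underline m,\overline m]$ gives (2) with $G=\sqrt{\overline m/\underline m}/\lambda_0$ (Sun et al., 2020; Sun et al., 2021, Theorem 2). Applying (2) directly gives the radius $G\sup|e|$. The next theorem improves this for the same controller.

**Theorem 2.** For all $G,\Lambda,M>0$ there is $\epsilon_0>0$ with the following property. Suppose that $\|e\|_{1,\beta}\le M$ and $\|e\|_\Gamma\le\epsilon_0$. Let $\mathbf x^*$ have an admissible position path and a $(G,\Lambda)$-robust feedback. Then the true closed loop started at $\mathbf x^*(0)$ satisfies
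$$\sup_t|\mathbf x(t)-\mathbf x^*(t)|\le4(1+G+G\Lambda)\,\|e\|_\Gamma .$$

The proof is in Appendix C. For the converse we use underactuation.

**Assumption 2.** The first row of $B$ is zero, and $f^{(1)}$ is Lipschitz on $\mathcal X$.

**Theorem 3.** Suppose Assumption 2 holds and $\mathcal E$ is small. If a learner achieves radius $\mathcal E$ with probability at least $3/4$, then

(a) $N\ge c\,\mathcal E^{-q_1}$ in the GP model, even if the learner is adaptive;

(b) $N\ge c\,\mathcal E^{-q_2}$ in the RKHS model, if the learner is passive;

(c) $N\ge c\,\mathcal E^{-q_4}$ in the RKHS model, even if the learner is adaptive.

*Proof (sketch).* The full proof is in Appendix D. A trackable reference reveals the integral of $d^{(1)}$ along its path up to $O(\mathcal E)$. We build lanes of width $a$, each with about $a^{-1/2}$ optional swerves. Knowing all these path integrals amounts to knowing the effects of the swerves in the $\ell^1$ norm, and we bound the cost of that estimation problem. ∎

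Against a passive learner, the whole RKHS norm can be placed in one poorly sampled lane. An adaptive learner could hope to find this lane first. The next section does so for arbitrary curved features, at all scales and amplitudes.

## 5 Algorithm

**Reduction to graphs.** Let $\kappa=\max\{3,12A/v_0^2\}$, and let $\Phi$ be the set of $\varphi\in C^{1,1}[0,1]$ with $|\varphi|,|\varphi'|,|\varphi''|\le\kappa$. For an interval $J\subseteq[0,1]$, put
$$S_J(u,\varphi)=\int_Ju(x,\varphi(x))\,dx,\qquad[u]=\sup_{J,\ \varphi\in\Phi}|S_J(u,\varphi)|.$$
Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $W$ and is supported inside $W^+$. With $u^\top(x,y)=u(y,x)$, Appendix A shows that
$$\|u\|_\Gamma\le C\big([\chi u]+[(\chi u)^\top]\big).\tag{3}$$
We treat each $g=\chi d^{(i)}$ and its transpose separately. Multiplying observations by $\chi$ lets us observe $g$ anywhere in the plane.

**Scales.** Let $\epsilon=2^{-L}$ with $L$ an integer. Choose $\rho\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\rho_a=a^{-1}\rho(\cdot/a)$.

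Let $\mathcal A$ be the set of powers of $1/4$ in $[\epsilon^{1/(\alpha-1/2)},\epsilon^{1/\alpha}]$, and let $a_0=4\max\mathcal A$. Put $\psi_{a_0}=\rho_{a_0}$, and $\psi_a=\rho_a-\rho_{4a}$ for $a\in\mathcal A$. Define $g_a=g*\psi_a$, where the convolution is in $y$ only.

**Planks and needles.** Let $I$ be a dyadic interval with left endpoint $x_I$. A *plank over $I$* is a nonempty class of all $\varphi\in\Phi$ with given values of
$$\lfloor\varphi(x_I)/|I|^2\rfloor\quad\text{and}\quad\lfloor\varphi'(x_I)/|I|\rfloor.$$
Planks over nested intervals *meet* if they have a common member. The *children* of a plank are the planks over the two halves of $I$ that meet it.

At scale $a$, put $\ell=\sqrt a$. A *slab* is a dyadic interval of length $\ell$, and a *needle* is a plank over a slab. Write $Q(I,\varphi)$ for the needle over $I$ that contains $\varphi$. The *weight* of a needle $Q$ is
$$b_Q=\ell^{-1}\max_J\ \sup_{\varphi\in Q}|S_J(g_a,\varphi)|,\tag{4}$$
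where $J$ ranges over the dyadic subintervals of its slab with $|J|\ge\epsilon$.

**Measuring needles.** Consider a family of needles over one slab, and a precision $\tau$. Select the cells of the $a\times a$ grid over this slab that come within vertical distance $4a$ of the graph of some member. Take $n_\tau=\lceil C_1L\ell/\tau^2\rceil$ fresh observations $(x_i,y_i,Y_i)$ uniformly in each selected cell, and set
$$\hat S_J(\varphi)=\frac{a^2}{n_\tau}\sum_iY_i\,1_J(x_i)\,\psi_a(\varphi(x_i)-y_i).\tag{5}$$
Using (5) in (4) gives the estimated weight $\hat b_Q$.

> **Algorithm 1: Adaptive exploration.**
>
> 1. At scale $a_0$, measure all needles to precision $\epsilon$.
> 2. For each $a\in\mathcal A$, let $m_a$ be the largest power of two not exceeding $\epsilon a^{-\alpha}$. Activate all planks over intervals of length $m_a\ell$. For $m=m_a,m_a/2,\dots,1$:
>    - Draw $U_I$ uniformly from $\{1,\dots,m\}$, independently for each slab $I$.
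>    - Over each slab $I$, measure to precision $\epsilon U_I$ the needles that meet an active plank. Such a needle *fires* if $\hat b_Q>2\epsilon U_I$.
>    - If $m>1$, discard the active planks that meet no firing needle, and replace the others by their children.
> 3. For dyadic $J$ with $|J|\ge\epsilon$, estimate $S_J(g,\varphi)$ by summing $\hat S_{J\cap I}(\varphi)$ over scales and slabs. Use only step 1 and the rounds $m=1$. Count zero when $Q(I,\varphi)$ was not measured there.
> 4. Return any $\hat d^{(i)}$ in the unit ball of $\mathcal H$ such that $\chi\hat d^{(i)}$ and its transpose reproduce all their estimates within $C_2L^2\epsilon$.
>
> Return zero if no such function exists, or if the number of observations would exceed $C_3L^2\epsilon^{-q_4}$.

The definition of $\mathcal A$ gives $1\le m_a\le1/\ell$, so step 2 is well defined. The random precisions make the test of $m$ slabs about as cheap as one precise measurement of a single slab. The test still detects both many weak needles and a few strong ones.

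**Theorem 4.** In the RKHS model, for suitable constants $C_1,C_2,C_3$ and large $L$, Algorithm 1 uses at most $C_3L^2\epsilon^{-q_4}$ observations. With probability at least $1-\delta$, it returns $\hat d$ with $\|d-\hat d\|_\Gamma\le CL^3\epsilon$.

The proof is in Appendix E.

**Combining the results.** To state matching bounds, we assume that controller synthesis succeeds with uniform constants.

**Assumption 3.** For each $M$ there are $G,\Lambda$ such that the following holds whenever $\|\hat d\|_{1,\beta}\le M$. Every smooth admissible path is the position of a model trajectory that has a $(G,\Lambda)$-robust feedback.

**Corollary 5.** Under Assumptions 1–3, the number of observations needed to achieve radius $\mathcal E\to0$ with probability $1-\delta$ is

- $\Theta(\mathcal E^{-q_1})$ in the GP model, for both passive and adaptive learners;
- $\Theta(\mathcal E^{-q_2})$ in the RKHS model, for passive learners;
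- $\widetilde\Theta(\mathcal E^{-q_4})$ in the RKHS model, for adaptive learners.

The maximum-variance rule attains the first two orders.

*Proof.* Theorems 1 and 4 bound $\|e\|_\Gamma$ and keep the Hölder norms bounded. Assumption 3 and Theorem 2 then give the upper bounds. Theorem 3 gives the lower bounds. ∎

## 6 Examples

**A point mass in a current.** Let $\dot p=v+d_1(p)$ and $\dot v=\mathbf u+d_2(p)$ on $\mathcal X=\mathbb R^4$. Assumption 2 is immediate. For Assumption 3, take
$$v^*=\dot\gamma-\hat d_1(\gamma),\qquad\mathbf u=\dot v^*-\hat d_2(\gamma)-k^2(p-\gamma)-2k(v-v^*),\qquad k\ge1.$$
In the coordinates $\zeta=(p-\gamma,(v-v^*)/k)$, the model closed loop in the unit tube is
$$\dot\zeta=k\begin{pmatrix}0&I\\-I&-2I\end{pmatrix}\zeta+\Delta,\qquad|\Delta|\le CM|\zeta|.$$
The matrix is Hurwitz. For $k$ large in terms of $M$, its quadratic Lyapunov function gives (2). Hence Corollary 5 holds for this system under Assumption 1 alone.

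**The car of Sun et al. (2021).** Its first equation is $\dot p_1=v\cos\theta+d^{(1)}(p)$. Theorem 3 therefore applies whenever $v$ is bounded on $\mathcal X$. Theorem 2 applies to each plan with an admissible path and a robust controller. We do not claim Assumption 3 for this car.

## 7 Discussion and Future Work

For a moving vehicle, the cost of a tracking tube is governed by path integrals of the model error. Several questions remain.

- The adaptive bounds differ by logarithmic factors. We also make no claim about the running time of Algorithm 1.
- Requiring safety during data collection leaves the lower bounds valid. Attaining them under that requirement is open.
- The lower bounds concern full-state tubes that are valid for all admissible plans. Position-only tubes, or smaller families of plans, may be cheaper.
- The adaptive analysis is planar. We do not know the adaptive exponent in three dimensions.

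## References

- R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*, 2007.
- E. Arias-Castro, D. Donoho, X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.*, 2006.
- F. Berkenkamp, M. Turchetta, A. Schoellig, A. Krause. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*, 2017.
- X. Chang, Q. Hu, C. Mostajeran. Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771, 2026.
- O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
- S. Heinrich. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499, 2023.
- I. Horev, B. Nadler, E. Arias-Castro, M. Galun, R. Basri. Detection of long edges on a computational budget: a sublinear approach. *SIAM J. Imaging Sci.*, 2015.
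- T. Koller, F. Berkenkamp, M. Turchetta, A. Krause. Learning-based model predictive control for safe exploration. *CDC*, 2018.
- A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- V. Koltchinskii, L. Sakhanenko, S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.*, 2007.
- A. Lederer, J. Umlauft, S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- D. Sun, S. Jha, C. Fan. Learning certified control using contraction metric. *CoRL*, 2020.
- D. Sun, M. J. Khojasteh, S. Shekhar, C. Fan. Uncertainty-aware safe exploratory planning using Gaussian process and neural control contraction metric. *L4DC*, 2021. arXiv:2105.06567.
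- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix A. Preliminaries

**Proof of (3).** Cut a path of duration at most one into $O(1)$ pieces of duration at most $v_0/(10A)$. On each piece, exchange the axes if necessary so that $|\dot\gamma_1|\ge|\dot\gamma_2|$ initially. The velocity changes by at most $v_0/10$, so $|\dot\gamma_1|\ge v_0/2$ and $|\dot\gamma_2|\le2|\dot\gamma_1|$ throughout.

The piece is therefore a graph with $|\varphi'|\le2$ and $|\varphi''|\le12A/v_0^2$. Its linear extension to $[0,1]$ belongs to $\Phi$. We have $dt=dx/|\dot\gamma_1|$, and this weight is bounded and Lipschitz in $x$. Integration by parts bounds the integral over the piece by $C[\chi u]$. ∎

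**Sobolev inequalities.** The fundamental theorem of calculus and Cauchy–Schwarz give
$$\int\sup_y|u(x,y)|^2dx\le2\|u\|_2\|\partial_yu\|_2.\tag{6}$$
We also use two standard bounds for $u\in\mathcal H$.

(S1) Partition $W^+$ into squares of sufficiently small side $r$, and let $Z$ contain one point of each. Then (Arcangéli et al., 2007, Theorem 4.1)
$$\|u\|^2_{L^2(W^+)}\le C\Big(r^{2\alpha}\|u\|_{\mathcal H}^2+r^2\sum_{z\in Z}u(z)^2\Big).$$

(S2) The Gagliardo–Nirenberg inequality gives
$$\|\nabla u\|_{L^\infty(W^+)}\le C\|u\|_{L^\infty(W^+)}^{1-1/\nu}\|u\|_{\mathcal H}^{1/\nu}.$$

**Chaining.** A bounded subset of $C^{1,1}[0,1]$ has sup-norm covering numbers with $\log\mathcal N(\eta)\le C\eta^{-1/2}$ (Kolmogorov and Tikhomirov, 1959).

Suppose a centered separable process $Z$ has values of sub-Gaussian norm at most $\sigma$, and increments of sub-Gaussian norm at most $\sigma$ times a metric. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-4e^{-z^2}$,
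$$\sup|Z|\le C\sigma\Big(1+z+\int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta\Big).$$

**Posterior variance.** Let $Ru=(u(X_i))_{i\le N}$ and $\Sigma=(I+\lambda^{-1}R^*R)^{-1}$ on $\mathcal H$. Identify a finite signed measure $\mu$ with its representer in $\mathcal H$, and put
$$\|u\|_\lambda^2=\|u\|^2_{\mathcal H}+\lambda^{-1}\sum_iu(X_i)^2,\qquad\sigma_\lambda(\mu)=\sup_{\|u\|_\lambda\le1}\mu(u)=\langle\mu,\Sigma\mu\rangle^{1/2}.\tag{7}$$
Since $\Sigma=I-R^*(RR^*+\lambda I)^{-1}R$, the quantity $\sigma_{s^2}(\mu)$ is the posterior standard deviation of $\mu(d^{(i)})$ in the GP model. The posterior is the same Gaussian for adaptive designs, because the design factors in the likelihood do not involve $d$.

## Appendix B. Proof of Theorem 1

Put $h_0=N^{-1/(2\alpha)}$, so that $Nh_0^2=h_0^{-2\nu}$.

**Step 1: the design is well spread.** We claim that every open square in $W^+$ of side $r\ge C_0h_0$ contains at least $cNr^2$ locations. For independent sampling this holds with probability tending to one, by Chernoff's bound on a grid of mesh comparable to $h_0$.

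For the maximum-variance rule, let $\bar\sigma_i$ be the largest posterior standard deviation on $W^+$ after $i$ observations. This sequence is nonincreasing. Let $u$ attain the supremum in (7) for evaluation at $X_{i+1}$, given the first $i$ locations and $\lambda=s^2$. Then
$$u(X_{i+1})=\bar\sigma_i=\|u\|_{L^\infty(W^+)}.$$
By (S2), $u\ge\bar\sigma_N/2$ at the points of $W^+$ within distance $c\bar\sigma_N^{1/\nu}$ of $X_{i+1}$. Since $\sum_{j\le i}u(X_j)^2\le s^2$, at most $4s^2\bar\sigma_N^{-2}$ earlier locations are that close.

Partition $W^+$ into cells of that diameter, and apply this bound to the last location in each cell. We get $N\le C\bar\sigma_N^{-2-2/\nu}$, that is, $\bar\sigma_N^{-2}\ge ch_0^{-2\nu}$.

Now suppose an open square of side $r$ contains $n'$ locations. Testing (7) with a bump supported in the square gives
$$ch_0^{-2\nu}\le\bar\sigma_N^{-2}\le Cr^{-2\nu}+n'/s^2.$$
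For $r=C_0h_0$ with $C_0$ large, this yields $n'\ge cNh_0^2$. A larger square contains at least $c(r/h_0)^2$ disjoint squares of this size, which proves the claim.

**Step 2: path integrals.** Let $h\ge h_0$ be small, and let $\lambda\le CNh^{2\alpha}$. Partition $W^+$ into squares of side between $C_0h$ and $2C_0h$. By Step 1, the observations contain at least $cNh^2$ disjoint sets with one location in each square. Averaging (S1) over these sets gives
$$\|u\|_{L^2(W^+)}\le Ch^\alpha\|u\|_\lambda.$$

If $\|u\|_\lambda\le1$, interpolation between $L^2$ and $H^\alpha$ gives $\|\partial_y^j(\chi u)\|_2\le Ch^{\alpha-j}$ for $j=0,1,2$. Put $\mu_{\varphi,t}(u)=S_{[0,t]}(\chi u,\varphi)$. Applying (6) to $\chi u$ and to $\partial_y(\chi u)$, we obtain
$$\sigma_\lambda(\mu_{\varphi,t})\le Ch^{\alpha-1/2},$$
$$\sigma_\lambda(\mu_{\varphi,t}-\mu_{\tilde\varphi,\tilde t})\le Ch^{\alpha-1/2}\big(h^{-1}\|\varphi-\tilde\varphi\|_\infty+|t-\tilde t|^{1/2}\big).$$
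For the metric in parentheses, $\log\mathcal N(\eta)\le C(h\eta)^{-1/2}+C\log(2/\eta)$. Its entropy integral is at most $Ch^{-1/4}$.

**Step 3: part (a).** Take $h=h_0$. Given the data, $e^{(i)}$ is a centered Gaussian field with standard deviations $\sigma_{s^2}$. Chaining gives
$$[\chi e^{(i)}]\le Ch^{\alpha-3/4}=CN^{-1/q_1}.$$
The same holds for the transpose, so (3) applies. Jensen's inequality gives $\mathbb E\|\hat d_\lambda\|_{1,\beta}\le\mathbb E\|d\|_{1,\beta}$, and Markov's inequality bounds both Hölder norms.

**Step 4: part (b).** Take $h=N^{-1/(2\alpha+1/2)}$, so that $\lambda=Nh^{2\alpha}=h^{-1/2}$. With $\xi$ the noise vector,
$$e^{(i)}=\Sigma d^{(i)}-\zeta,\qquad\zeta=\lambda^{-1}\Sigma R^*\xi.$$
We have $\Sigma^2\preceq\Sigma$ and $\lambda^{-1}\Sigma R^*R\Sigma\preceq\Sigma$. Hence, given the locations,
$$|\mu(\Sigma d^{(i)})|\le\sigma_\lambda(\mu),\qquad\operatorname{Var}\mu(\zeta)\le s^2\lambda^{-1}\sigma_\lambda(\mu)^2.$$
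Step 2 and chaining give
$$[\chi e^{(i)}]\le Ch^{\alpha-1/2}+C\lambda^{-1/2}h^{\alpha-3/4}\le CN^{-1/q_2}.$$
Again (3) applies. Finally, $\|\Sigma d^{(i)}\|_{\mathcal H}\le1$, and the covariance of $\zeta$ is dominated by $\mathcal K$ for large $N$. Anderson's inequality gives $\mathbb E\|\zeta\|_{1,\beta}\le C$, which bounds the Hölder norms. ∎

## Appendix C. Proof of Theorem 2

Suppose that $\|e_j\|_{1,\beta}\le M$ and $\|e_j\|_\Gamma\to0$. By Arzelà–Ascoli, the sequence is precompact in $C^1(W^+)$. Every limit has zero integral along all short segments in $W$, so it vanishes on $W$. Hence $\sup_W|\nabla e_j|\to0$.

The gradients are uniformly Hölder continuous. We can therefore choose $r\le1/2$ and $\epsilon_0$ such that $4(1+G+G\Lambda)\epsilon_0<r$ and
$$|e(p)-e(p')|\le\frac{|p-p'|}{2G}\qquad\text{for }p'\in W,\ |p-p'|\le r.$$

Let $\gamma$ be the position of $\mathbf x^*$. Define
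$$\boldsymbol\eta(t)=\int_0^t\exp(\tau-t)\,e(\gamma(\tau))\,d\tau.$$
Since $|\int_\tau^te(\gamma)|\le(1+t-\tau)\|e\|_\Gamma$, integration by parts gives $|\boldsymbol\eta|\le2\|e\|_\Gamma$.

The true closed loop is $\dot{\mathbf x}=F(t,\mathbf x)+e(p)$. Thus $\mathbf z=\mathbf x-\boldsymbol\eta$ satisfies $\dot{\mathbf z}=F(t,\mathbf z)+\mathbf w$, where
$$\mathbf w=F(t,\mathbf x)-F(t,\mathbf z)+\boldsymbol\eta+e(p)-e(\gamma).$$
Consider an interval $[0,t]$ on which $D=\sup|\mathbf x-\mathbf x^*|\le r$. Both $\mathbf x$ and $\mathbf z$ stay in the unit tube, and
$$|\mathbf w|\le2(\Lambda+1)\|e\|_\Gamma+D/(2G).$$
By (2),
$$D\le2\|e\|_\Gamma+2G(\Lambda+1)\|e\|_\Gamma+D/2.$$
So $D\le4(1+G+G\Lambda)\|e\|_\Gamma<r$. By continuity the error never reaches $r$, and the bound holds for the whole duration. ∎

## Appendix D. Proof of Theorem 3

**Lanes.** For small $a$, put
$$m=\lfloor c_0a^{-1/2}\rfloor,\quad\ell=1/m,\quad K=\lfloor1/(2a)\rfloor,\quad x_j=(j-\tfrac12)\ell,\quad y_k=(2k-1)a.$$
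Choose smooth functions $\phi,\theta$ with values in $[0,1]$. Let $\phi$ be supported in $(-\frac14,\frac14)$ with $\phi(0)=1$. Let $\theta$ be supported in $(-\frac12,\frac12)$ and equal one on $[-\frac14,\frac14]$. For $1\le k\le K$, $1\le j\le m$ and $\omega\in\{0,1\}^m$, define
$$u_{kj}(x,y)=\phi\Big(\frac{x-x_j}{\ell}\Big)\phi\Big(\frac{y-y_k}{a}\Big),\qquad\varphi_{k,\omega}(x)=y_k-a+a\sum_j\omega_j\,\theta\Big(\frac{x-x_j}{\ell}\Big).$$
We have $|\varphi_{k,\omega}'|\le C\sqrt a$ and $|\varphi_{k,\omega}''|\le Cc_0^2$. For small $c_0$ and $a$, the paths $t\mapsto(v_0t,\varphi_{k,\omega}(v_0t))$ on $[0,1/v_0]$ are therefore admissible.

The functions $u_{kj}$ have disjoint supports. Direct differentiation for integer Sobolev orders, followed by interpolation, gives
$$\Big\|\sum z_{kj}u_{kj}\Big\|_{\mathcal H}^2\le Ca^{1-2\alpha}\ell\sum z_{kj}^2.\tag{8}$$

Abbreviate $S=S_{[0,1]}$. Let $Z_{kj}(u)$ be the change in $S(u,\varphi_{k,\omega})$ when $\omega_j$ goes from $0$ to $1$. The swerves occupy disjoint intervals, so
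$$S(u,\varphi_{k,\omega})=S(u,\varphi_{k,0})+\sum_j\omega_jZ_{kj}(u).$$
Moreover, $Z_{kj}(u_{k'j'})$ equals $\ell\int\phi$ if $(k,j)=(k',j')$, and it is zero otherwise.

**From a tube to an estimate.** Let $g=d^{(1)}$, and suppose that $\|g\|_{1,\beta}\le M$ and that the learner achieves radius $\mathcal E\le1$. Integrate $\dot p_1=f^{(1)}(\mathbf x)+g(p)$ along a true trajectory in the tube of one of the above paths $\gamma$. This gives
$$\Big|\int_0^Tg(\gamma)\,dt-\Big(\gamma_1(T)-\gamma_1(0)-\int_0^Tf^{(1)}(\mathbf x_\gamma^*)\,dt\Big)\Big|\le C\mathcal E.$$
So the learner's output determines every $S(g,\varphi_{k,\omega})$ within $C\mathcal E$.

For each $k$, fit an affine function of $\omega$ to these values within that tolerance. Call its slopes $\hat Z_{kj}$, and set them to zero if no fit exists. The oscillation of an affine function on $\{0,1\}^m$ is the $\ell^1$ norm of its slopes. Therefore
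$$\sum_j|Z_{kj}(g)-\hat Z_{kj}|\le C'\mathcal E\qquad\text{for every }k.\tag{9}$$

**Part (a).** Choose $M$ so that $\|g\|_{1,\beta}>M$ has probability at most $1/4$. Define $a$ by $a^{\alpha-3/4}=C''\mathcal E$, with $C''$ large. Suppose that $N\le a^{-2\alpha}$.

Condition on the data and on the learner's randomness. In some lane $k$, the supports contain at most $N/K$ locations in total. In this lane, a set $\mathcal J$ of $m'\ge m/2$ supports contain at most $2N/(Km)\le Ca^{1-2\alpha}\ell$ locations each.

For $z\in\mathbb R^{\mathcal J}$, test (7) with $\sum_jz_ju_{kj}$ and use (8). The posterior variance of $\sum_jz_jZ_{kj}(g)$ is at least $\tau^2|z|^2$, where
$$\tau^2=c\,\ell a^{2\alpha-1}.$$
The posterior density of $(Z_{kj}(g))_{j\in\mathcal J}$ is thus at most $(2\pi\tau^2)^{-m'/2}$. An $\ell^1$ ball of radius $C'\mathcal E$ has volume $(2C'\mathcal E)^{m'}/m'!$. Since $\tau m'\ge ca^{\alpha-3/4}$, the probability of (9) is at most
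$$\big(C\mathcal E/(\tau m')\big)^{m'}\le2^{-m'}.$$
The learner succeeds with probability at most $1/4+2^{-m/2}<3/4$, a contradiction. Hence $N>a^{-2\alpha}\ge c\,\mathcal E^{-q_1}$.

**Parts (b) and (c).** Take $g=\eta\sum\zeta_{kj}u_{kj}$ with independent uniform signs $\zeta_{kj}$. Set the other coordinates of $d$ to zero.

- For (b), use only the lane whose supports have the smallest expected number of locations, and take $\eta=ca^{\alpha-1/2}$. Passivity lets us choose this lane in advance.
- For (c), use all lanes, and take $\eta=ca^\alpha$.

In both cases (8) gives $\|g\|_{\mathcal H}\le1$. Choose $a$ so that $\eta=C''\mathcal E$, with $C''$ large.

Estimate $\zeta_{kj}$ by the sign of $\hat Z_{kj}$. Each wrong sign contributes at least $\eta\ell\int\phi$ to (9). On success, at most a tenth of the signs are therefore wrong. The expected fraction of wrong signs is at most $0.35$.

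Let $n_{kj}$ count the locations in the support of $u_{kj}$. By the chain rule, the Kullback–Leibler divergence between the data laws before and after flipping $\zeta_{kj}$ is at most $2\eta^2\mathbb E_\zeta[n_{kj}]/s^2$. In both cases, its average over the signs and the indices used satisfies
$$\bar D\le\frac{2\eta^2N}{s^2Km}.$$
By Assouad's argument and Pinsker's inequality (Tsybakov, 2009, Chapter 2), the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{\bar D/2}\big)$. Hence $\bar D\ge0.18$, and
$$N\ge c\,\eta^{-2}a^{-3/2}.$$
Substituting $a\asymp\mathcal E^{1/(\alpha-1/2)}$ gives (b). Substituting $a\asymp\mathcal E^{1/\alpha}$ gives (c). ∎

## Appendix E. Proof of Theorem 4

We have $\|g\|_{H^\alpha}+\|g\|_\infty\le C$. Taylor's formula gives three facts about planks.

(P1) There are at most $C|I|^{-3}$ planks over $I$. Thus each scale involves at most $Ca^{-2}\le C\epsilon^{-2}$ planks.

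(P2) Each plank over $I$ has a line of bounded slope with the following property. For every plank over $I'\subseteq I$ that meets it, the graphs of all members stay within vertical distance $C|I|^2$ of this line over $I'$.

(P3) A plank has at most $C$ children. A plank over $I'$ meets at most $C$ planks over each $I\supseteq I'$.

**Lemma 6.** For large $C_1$, a needle $Q$ measured to precision $\tau$ satisfies the following with probability at least $1-\epsilon^{10}$: for all $\varphi\in Q$ and all $J$ in (4),
$$|\hat S_J(\varphi)-S_J(g_a,\varphi)|\le\tau\ell.$$

*Proof.* The estimator (5) is unbiased. By (P2), only $C\ell/a$ cells contribute for this needle. Each summand has sub-Gaussian norm at most $Ca/n_\tau$. By independence, the centered sum has sub-Gaussian norm at most $C\sqrt{a\ell/n_\tau}$. Its increments satisfy the same bound multiplied by $\|\varphi-\tilde\varphi\|_{L^\infty(I)}/a$, where $I$ is the slab.

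Subtract the needle's line, divide by $a=\ell^2$, and rescale $I$ to $[0,1]$. The members of $Q$ then form a bounded subset of $C^{1,1}$, so the entropy integral is bounded. Chaining and a union bound over at most $2/\epsilon$ intervals $J$ bound the error by $C\sqrt{La\ell/n_\tau}\le\tau\ell$. ∎

The next lemma shows that few needles can have large weight. It reduces curved integrals to straight ones and then uses the classical $L^2$ identity for the X-ray transform.

**Lemma 7.** For $a\in\mathcal A$, the sum over all needles satisfies $\sum_Qb_Q^2\le CL\,\ell^{-3}a^{2\alpha}$.

*Proof.* Fix a slab $I$ and an interval $J=[t_0,t_1]\subseteq I$. For $t\in J$, put
$$\Psi(t,y,\theta)=\int_{t_0}^tg_a\big(x,\,y+\theta(x-x_I)\big)\,dx.$$
Let $Q$ be the needle over $I$ with integer labels $(i,j)$. Put
$$\Theta_Q=[j\ell,(j+1)\ell],\qquad Y_Q=\{y:|y-ia|\le(\kappa+2)a\}.$$
For $\varphi\in Q$ and $\theta\in\Theta_Q$, let $\eta(x)=\varphi(x)-\theta(x-x_I)$. On $I$, this function takes values in $Y_Q$ and satisfies $|\eta'|\le(\kappa+1)\ell$. Differentiating $\Psi(t,\eta(t),\theta)$ gives
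$$S_J(g_a,\varphi)=\Psi(t_1,\eta(t_1),\theta)-\int_J\eta'(t)\,\partial_y\Psi(t,\eta(t),\theta)\,dt.$$

Let $\mu$ be a unit mass at $t_1$ plus $\ell^{-1}$ times Lebesgue measure on $J$. Its total mass is at most two. Use Cauchy–Schwarz and the inequality $\sup_{Y_Q}|v|^2\le Ca^{-1}\int_{Y_Q}(|v|^2+a^2|v'|^2)$. For each $\theta\in\Theta_Q$, this gives
$$\sup_{\varphi\in Q}|S_J(g_a,\varphi)|^2\le\frac Ca\sum_{k=0}^2a^{2k}\iint_{y\in Y_Q}|\partial_y^k\Psi(t,y,\theta)|^2\,dy\,d\mu(t).$$
Average over $\theta\in\Theta_Q$ and sum over the needles over $I$. The rectangles $Y_Q\times\Theta_Q$ have bounded overlap, so
$$\sum_{Q\text{ over }I}\ \sup_{\varphi\in Q}|S_J(g_a,\varphi)|^2\le\frac C{a\ell}\,\sup_{t\in J}\sum_{k=0}^2a^{2k}\iint_{\mathbb R^2}|\partial_y^k\Psi(t,y,\theta)|^2\,dy\,d\theta.\tag{10}$$

Let a tilde denote the unitary Fourier transform in $y$. Plancherel's theorem, first in $y$ and then in $\theta$, gives
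$$\iint|\partial_y^k\Psi(t,y,\theta)|^2\,dy\,d\theta=2\pi\int_{t_0}^t\!\int|\xi|^{2k-1}|\tilde g_a(x,\xi)|^2\,d\xi\,dx.$$
The vanishing moments of $\rho$ give $|\tilde g_a|\le C\min\{1,|a\xi|^{\alpha+1}\}\,|\tilde g|$. Since $2\alpha\ge3$, the right side of (10) is at most
$$C\ell^{-1}a^{2\alpha}\int_J\!\int|\xi|^{2\alpha}|\tilde g(x,\xi)|^2\,d\xi\,dx.$$
Now bound the square of the maximum in (4) by the sum of squares over $J$, and sum over slabs. There are at most $L+1$ dyadic generations, and each tiles $[0,1]$. The lemma follows. ∎

**Good events.** By Lemma 6 and (P1), all measurements are accurate with probability $1-o(1)$. On this event, a measured needle with $b_Q>3\epsilon U_I$ fires, and every firing needle has $b_Q>\epsilon U_I$.

Call a plank over $m$ slabs *heavy* if one of its members $\varphi$ satisfies
$$\sum_Ib_{Q(I,\varphi)}>30L\epsilon m,$$
where the sum runs over those slabs. Fix one such $\varphi$ for each heavy plank. This choice depends only on $g$.

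Put $z_I=b_{Q(I,\varphi)}/(3\epsilon)$. If some $z_I>m$, then $U_I<z_I$ surely in round $m$. Otherwise $\mathbb P(U_I<z_I)\ge(z_I-1)/m$ for every $I$. The probability that no slab has $U_I<z_I$ is then at most
$$\exp\Big(-\sum_I\frac{z_I-1}{m}\Big)\le\exp(1-10L).$$
By (P1) and a union bound, with probability $1-o(1)$ no heavy plank is ever discarded.

**Error.** Fix $a\in\mathcal A$ and $\varphi\in\Phi$, and follow the planks containing $\varphi$ from the first round onward. They partition $[0,1]$ into intervals of two kinds: slabs on which the needle of $\varphi$ is measured in the last round, and intervals on which its plank is discarded.

A slab whose needle is measured in the last round contributes error at most $\epsilon\ell$. Any other slab contributes at most $\ell b_{Q(I,\varphi)}$ and lies in an interval of the second kind. Discarded planks are not heavy, so these terms sum to at most $30L\epsilon$.

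Thus each scale contributes at most $CL\epsilon$, uniformly in $\varphi$ and in dyadic $J$ with $|J|\ge\epsilon$. Scale $a_0$ contributes at most $\epsilon$. With $a_1=\min\mathcal A$, inequality (6) bounds the remainder:
$$[g-g*\rho_{a_1}]\le Ca_1^{\alpha-1/2}\le C\epsilon.$$
There are at most $L$ scales, so all estimates in step 3 are correct within $C_2L^2\epsilon$.

In particular, the true $d^{(i)}$ is feasible in step 4. Any feasible output agrees with it within $2C_2L^2\epsilon$ on these integrals. Every interval is a union of at most $2L$ dyadic intervals of length at least $\epsilon$ and two pieces shorter than $\epsilon$. By (3), $\|d-\hat d\|_\Gamma\le CL^3\epsilon$.

**Number of observations.** Step 1 costs at most $CLa_0^{-3/2}\epsilon^{-2}\le CL\epsilon^{-q_4}$.

Fix $a\in\mathcal A$. The cells used in round $m$ are determined before the variables $U_I$ of that round are drawn. We have $\mathbb EU_I^{-2}\le2/m$ and $\ell/m\ge a\ge\epsilon$. The expected cost per cell is therefore at most
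$$\frac{CL\ell}{\epsilon^2m}.$$
The first round uses at most $Ca^{-2}$ cells. Its expected cost is at most $CLa^{\alpha-3/2}\epsilon^{-3}$.

For $m<m_a$, let $V$ be the number of needles with $b_Q>\epsilon U_I$ in round $2m$. By Lemma 7,
$$\mathbb EV\le\epsilon^{-2}\sum_Qb_Q^2\,\mathbb EU_I^{-2}\le\frac{CLa^{2\alpha}}{\ell^3\epsilon^2m}.$$
If the measurements of round $2m$ are accurate, (P3) shows that at most $CV$ planks are active in round $m$. By (P2), each needs at most $C(m\ell)^3/a^2$ cells. The expected cost of round $m$, restricted to this event, is at most
$$\frac{CLa^{2\alpha}}{\ell^3\epsilon^2m}\cdot\frac{(m\ell)^3}{a^2}\cdot\frac{L\ell}{\epsilon^2m}=CL^2\,m\,a^{2\alpha-3/2}\epsilon^{-4}.$$

Summing over powers of two $m\le\epsilon a^{-\alpha}$ gives $CL^2a^{\alpha-3/2}\epsilon^{-3}$. Since $\alpha>3/2$, summing over the scales $a\le\epsilon^{1/\alpha}$ gives
$$CL^2\epsilon^{-2-3/(2\alpha)}=CL^2\epsilon^{-q_4}.$$
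Add the $2n$ runs, one for each coordinate and orientation. For large $C_3$, Markov's inequality shows that the probability of exceeding the budget on the good events is at most $\delta/2$. For large $L$, the good events fail with probability at most $\delta/2$. ∎
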